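# Correct Sign Constraints Can Hurt Graph Learning under Attractive Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the sign constraints of an attractive Gaussian Markov random field, when they are correct, always improve the $\ell_1$-regularized maximum likelihood estimator. They do not. We work with unit variances and a regularization parameter $\lambda$ that exceeds a constant multiple of the entrywise sampling error. We construct attractive models, made of a sparse graph and a latent common factor with loadings matched to $\lambda$, on which the graphical lasso estimates every entry of the precision matrix accurately. With the same $\lambda$, the sign-constrained estimator deletes every edge of the sparse graph and has unbounded error. For $\lambda=c_\lambda\sqrt{\log p/n}$ with $c_\lambda\ge 28$, such models exist whenever $\log p\ll n\ll p^2\log p$. The upper limit is sharp for precision matrices of bounded operator norm. We also construct, for every small $\lambda$, an attractive tree on which the constrained estimator fits two almost independent variables as almost perfectly correlated.**

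## I. Introduction

A Gaussian Markov random field is attractive if its partial correlations are nonnegative, a property also called $\mathrm{MTP}_2$. Such models are used in graph signal processing [6] and in finance, where a common market factor motivates them [5]. A standard way to learn the graph is to add the corresponding sign constraints to the graphical lasso [1], [6].

There are good reasons to expect the constraints to help. They make the likelihood bounded from two observations [2], [3], and they give consistency in Stein's loss without any penalty [4]. Ying, Cardoso, and Palomar [1] state an exact recovery guarantee for the penalized and constrained estimator under an irrepresentability condition. They also observe a higher F-score than that of the graphical lasso at the same $\lambda$, and attribute it to the principle that more prior knowledge always improves estimation. We examine this principle: *if the model really is attractive, can imposing the signs make the estimate worse?*

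This paper makes three contributions.

- We show that the constraints can erase a graph that the graphical lasso finds. The examples consist of any sufficiently large, strictly diagonally dominant attractive model, a latent factor, and many variables that load weakly on the factor.
- We determine the sample size at which this failure disappears. For $\lambda=c_\lambda\sqrt{\log p/n}$ with $c_\lambda\ge28$, unit variances, and precision matrices of bounded operator norm, the threshold is $n\asymp p^2\log p$.
- We show that neither a latent variable nor a dense precision matrix is needed to ruin the fitted covariance. An error close to one occurs on a tree with $O(\lambda^{-2}\log(1/\lambda))$ nodes.

These are worst-case results, and the models depend on the scale of $\lambda$. They hold for every input close enough to the true covariance, including the true covariance itself. They do not cover $\lambda=0$ or values of $\lambda$ below the sampling error.

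Section II introduces the estimators and reviews earlier work. Section III states the results, Section IV solves an example in closed form, and Section V concludes. The proofs are in the Appendix.

*Notations:* Inequalities between matrices are entrywise, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. We write $\|A\|_{\max}$, $\|A\|_\infty$, $\|A\|_2$, and $\|A\|_{\mathrm F}$ for the largest absolute entry, the largest absolute row sum, the operator norm, and the Frobenius norm.

## II. Preliminaries and Related Work

### A. The Two Estimators

Let $\mathcal M^p$ be the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. The model $\mathcal N(0,\Sigma)$ is attractive if $\Theta=\Sigma^{-1}\in\mathcal M^p$. We assume $\Sigma_{ii}=1$ throughout.

Let $S$ be positive semidefinite with positive diagonal, typically the sample covariance of $n$ observations. For $\lambda>0$, put
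$$f(X)=-\log\det X+\operatorname{tr}(XS)+\lambda\sum_{i\ne j}|X_{ij}|.$$
The graphical lasso [7], [8] and the estimator of [1] are
$$X^{\rm gl}=\arg\min_{X\succ0}f(X),\qquad X^\star=\arg\min_{X\in\mathcal M^p}f(X).$$
We denote their inverses by $W^{\rm gl}$ and $W^\star$. Both minimizers exist and are unique. Indeed, $f$ is strictly convex and dominates $-\log\det X+\operatorname{tr}(X\tilde S)$, where $\tilde S=(1-s)S+s\operatorname{diag}(S)\succ0$ and $s>0$ is small.

The graphical lasso is characterized by
$$W^{\rm gl}_{ii}=S_{ii},\qquad |W^{\rm gl}_{ij}-S_{ij}|\le\lambda,\qquad W^{\rm gl}_{ij}=S_{ij}+\lambda\operatorname{sign}(X^{\rm gl}_{ij})\ \text{ if }X^{\rm gl}_{ij}\ne0, \tag{1}$$
for $i\ne j$. On $\mathcal M^p$ the penalty is linear. With $C=S-\lambda(J-I)$, the matrix $X^\star\in\mathcal M^p$ is characterized by
$$W^\star\ge C,\qquad W^\star_{ij}=C_{ij}\ \text{ whenever }X^\star_{ij}\ne0, \tag{2}$$
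which includes the diagonal.

If $X^{\rm gl}\in\mathcal M^p$, the two estimators coincide. The constraints therefore do no harm when the graphical lasso recovers the signed graph exactly. Otherwise there is an important difference: (1) bounds the fitted covariances on both sides, while (2) bounds them only from below.

### B. Related Work

The constrained maximum likelihood estimator and its dual were studied in [2], [3]. Guarantees for the penalized version assume irrepresentability [1], as in the analysis of the graphical lasso in [9], or a sample size proportional to the total number of nonzero entries [10]. A relaxation of the constraints was proposed in [13].

The closest result is due to Soloff, Guntuboyina, and Jordan [4]. They show that, for $\lambda=0$ and $\Sigma=I$, the constraints inflate the top eigenvalue of the fitted covariance. That effect accumulates many small sampling errors. The failure shown here is visible in single entries, removes strong edges, and persists when $S=\Sigma$.

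Under Laplacian constraints, a large $\ell_1$ penalty is known to produce a complete graph [11]. Our results concern small penalties and use only sign constraints. Experiments in [12] show the graphical lasso failing on ill-conditioned attractive models, and the authors suggest that the constrained likelihood may fail there too. We instead separate the two estimators. Models with a sparse graph and latent factors were studied in [15].

Our main tool extends the classical path product inequality for inverse M-matrices [16] from one intermediate node to a set of nodes. Its proof uses an equilibrium measure, a standard device in potential theory [17].

## III. Theoretical Results

We first give the separation, then the critical sample size, and finally the result for trees.

### A. A Sparse Graph with a Common Factor

Split the variables into a core $B$ of size $m$ and a set $K$ of size $k$. Let
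$$y_i=\frac{z+\xi_i}{\sqrt2}\quad(i\in B),\qquad y_a=\ell z+\sqrt{1-\ell^2}\,\zeta_a\quad(a\in K), \tag{3}$$
where $z\sim\mathcal N(0,1)$ is unobserved, $\xi\sim\mathcal N(0,\Gamma)$, $\zeta\sim\mathcal N(0,I)$, and the three are independent. The graph of interest is that of $\Omega=\Gamma^{-1}$.

**Assumption 1.** $\Gamma$ is a correlation matrix, $\Omega\in\mathcal M^m$, and for some $D\ge1$ we have $\Omega_{ii}\le D$ and $[\Omega\mathbf 1]_i\ge1/D$ for all $i$.

**Assumption 2.** With $t=k\ell^2/m$ and $\ell>0$,
$$m\ge300D,\qquad \delta:=13m\ell+\frac7t\le\frac1{4D}.$$

Assumption 1 asks for strict diagonal dominance. For example, the path model $\Gamma_{ij}=2^{-|i-j|}$ satisfies it with $D=3$ and has edge entries $\Omega_{i,i+1}=-2/3$. Assumption 2 says that the variables in $K$ are individually weak but numerous.

**Theorem 1.** *Under Assumptions 1 and 2, model (3) is attractive, $\|\Theta\|_2\le4D$, and*
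$$\Big\|\Theta-\operatorname{diag}\big(2\Omega,\ (1-\ell^2)^{-1}I\big)\Big\|_{\max}\le\frac{2D}m. \tag{4}$$
*Suppose that $\|S-\Sigma\|_{\max}\le\ell^2$.*

*(a) For every $\lambda\in[4\ell^2,\ell/4]$ and all distinct $i,j\in B$,*
$$X^\star_{ij}=0,\qquad W^\star_{ij}\ge1-\delta,\qquad X^\star_{ii}\ge\frac1{3\delta}.$$

*(b) For every $\lambda$ in the nonempty subinterval $[4\ell^2,\ell/m]$,*
$$\|X^{\rm gl}-\Theta\|_{\max}\le600D^2\,\frac tm.$$

Theorem 1 separates the estimators when $1\ll t\ll m\ll1/\ell$. By (4), the entries of $\Theta$ of constant size form the graph of $\Omega$, and the factor adds a dense layer of vanishing entries. Thresholding the graphical lasso recovers every strong edge and nothing else. The constrained estimator contains none of these edges, so no threshold can repair it.

The mechanism is as follows. The penalty exceeds every covariance within $K$, so both estimators remove all edges within $K$ and explain these variables by the core. Conditioning on many such variables creates negative partial correlations in the core. They have size at most of order $t/m$, and the graphical lasso simply accepts them. The constrained estimator must cancel them, and it does so by making the core variables almost identical.

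### B. The Critical Sample Size

The next result shows that the failure requires $\lambda p$ or $p/\sqrt n$ to be bounded away from zero.

**Theorem 2.** *Let the model be attractive with unit variances, and suppose that*
$$\eta:=\lambda p+\|\Theta^{1/2}(S-\Sigma)\Theta^{1/2}\|_{\mathrm F}\le\tfrac14.$$
*Then*
$$\|W^\star-\Sigma\|_{\max}\le4\eta,\qquad \|X^\star-\Theta\|_2\le2\eta\|\Theta\|_2+\lambda\|\Theta\|_2^2.$$

The proof follows the usual local convexity argument, as in [10], [14]. Attractiveness removes any eigenvalue condition from the first bound. Combining the two theorems gives a sharp threshold.

**Corollary 1.** *Let $\mathcal C_p$ be the class of attractive models with unit variances and $\|\Theta\|_2\le12$. Let $S$ be the sample covariance, and let $\lambda=c_\lambda\sqrt{\log p/n}$ for a constant $c_\lambda\ge28$. Suppose that $n,p\to\infty$ with $\log p=o(n)$.*

*(i) If $p^2\log p=o(n)$, then $\|X^\star-\Theta\|_{\max}\to0$ in probability, uniformly over $\mathcal C_p$.*

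*(ii) If $n=o(p^2\log p)$, there are models in $\mathcal C_p$ for which, in probability,*
$$\|X^{\rm gl}-\Theta\|_{\max}\to0,\qquad\|X^\star-\Theta\|_{\max}\to\infty.$$
*In these models, the off-diagonal entries of $\Theta$ of magnitude above one form a path of growing length. With probability tending to one, thresholding $X^{\rm gl}$ at one returns exactly this path, while $X^\star$ contains none of its edges.*

Part (ii) covers the high-dimensional regime, and also sample sizes far larger than $p$.

### C. Trees

The precision matrix in Theorem 1 is dense. The following result concerns the sparsest connected graphs.

**Theorem 3.** *For every $\delta\in(0,1)$ there are constants $c_1,c_2>0$ with the following property. For every $\lambda\in(0,c_1]$, there is an attractive model with unit variances whose graph is a tree on at most $c_2\lambda^{-2}\log(1/\lambda)$ nodes, and there are two nodes $i,j$, such that*
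$$\Sigma_{ij}\le\delta,\qquad W^{\rm gl}_{ij}\le\delta+2\lambda,\qquad W^\star_{ij}\ge1-\delta$$
*for every $S$ with $\|S-\Sigma\|_{\max}\le c_1\lambda$.*

The tree is a path of hubs whose leaves have alternating strengths. The penalty shrinks the variance of each leaf average, and this raises the correlation between neighboring averages. The constraints propagate the increase along the whole path. For small $\delta$ and $\lambda$, the theorem also shows that the graphical lasso produces an edge of the wrong sign on this tree, even when $S=\Sigma$.

## IV. Numerical Illustration

The inflation is visible at moderate sizes. Consider a one-factor model with unit variances, in which variables 1 and 2 have loading $0.6$ and the other $k=p-2$ variables have loading $0.22$. Take $S=\Sigma$ and $\lambda=0.05$, the value used in [1, Fig. 1].

Put $x=0.6\cdot0.22-\lambda=0.082$. Consider the candidate in which $X_{KK}$ is diagonal, $W$ has unit diagonal, $W_{1a}=W_{2a}=x$ for $a\in K$, and $W_{12}=w$. The identities (6) in the Appendix give
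$$X_{12}=-\frac w{1-w^2}+\frac{kx^2}{(1+w)(1+w-2x^2)}.$$
This vanishes at the root $w\in(0,1)$ of
$$w(1+w-2x^2)=kx^2(1-w).$$
The entries $X_{1a}$ and $X_{2a}$ are negative, and $W_{aa'}>0>C_{aa'}$ for distinct $a,a'\in K$. Hence the candidate satisfies (2) whenever $w\ge C_{12}=0.31$. Table I evaluates this formula and involves no simulation.

**TABLE I:** Fitted correlation between variables 1 and 2. The true value is $0.36$.

| Method | $p=500$ | $p=1000$ | $p=3000$ |
|---|---|---|---|
| Sign-constrained | 0.67 | 0.79 | 0.91 |
| Graphical lasso, by (1) | $\le0.41$ | $\le0.41$ | $\le0.41$ |

## V. Conclusions

Correct sign constraints do not always improve the graphical lasso. For the usual scaling of $\lambda$, they can delete all strong edges of an attractive model on which the unconstrained estimator is entrywise consistent. With unit variances and bounded $\|\Theta\|_2$, this possibility disappears at $n\asymp p^2\log p$. They can also cause a covariance error close to one on trees. We leave open the behavior for $\lambda$ below the sampling error, and whether the number of nodes in Theorem 3 can be reduced.

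## Appendix

### A. Preliminary Facts

We use the standard facts that matrices in $\mathcal M^p$ have nonnegative inverses and that their principal submatrices are again M-matrices. If $\Theta\in\mathcal M^p$ and $\Sigma_{ii}=1$ for all $i$, then $\Sigma_{ij}\le1$, so
$$[\Theta\mathbf 1]_i\le\sum_j\Theta_{ij}\Sigma_{ij}=1. \tag{5}$$

Suppose that $X\succ0$ is indexed by $B\cup K$, that $X_{KK}$ is diagonal, and that $W=X^{-1}$. Put $\beta_a=-X_{Ba}/X_{aa}$ and $q_a=\beta_a^\top W_{BB}\beta_a$. Block inversion gives, for distinct $a,a'\in K$,
$$\begin{aligned}W_{Ba}&=W_{BB}\beta_a,& W_{aa'}&=\beta_a^\top W_{BB}\beta_{a'},\\ X_{aa}^{-1}&=W_{aa}-q_a,& X_{BB}&=W_{BB}^{-1}+\sum_{a\in K}X_{aa}\beta_a\beta_a^\top.\end{aligned} \tag{6}$$
In particular, $|W_{aa'}|\le\sqrt{q_aq_{a'}}$.

**Lemma 1.** *Let $X\in\mathcal M^p$ and $W=X^{-1}$. Let $K$ be a nonempty set of nodes, and let $V$ be the average of all entries of $W_{KK}$. Then for all $i,j$,*
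$$W_{ij}\ge\frac1V\Big(\min_{a\in K}W_{ia}\Big)\Big(\min_{a\in K}W_{ja}\Big).$$

*Proof.* For any nonempty set $T$ with complement $U$,
$$W_{UT}W_{TT}^{-1}=-X_{UU}^{-1}X_{UT}\ge0,\qquad W_{UU}-W_{UT}W_{TT}^{-1}W_{TU}=X_{UU}^{-1}\ge0.$$
Hence $\beta=W_{TT}^{-1}W_{Tj}$ satisfies $\beta\ge0$ and $W_{ij}\ge W_{iT}\beta$. This remains true if $i$ or $j$ lies in $T$, in which case the second inequality is an equality.

Let $\nu$ minimize $\nu^\top W\nu$ over probability vectors on $K$. Let $e$ be the minimum and let $T$ be the support of $\nu$. Then $0<e\le V$, and optimality gives $W_{TT}\nu_T=e\mathbf 1$. Therefore
$$\mathbf 1^\top\beta=\frac{\nu_T^\top W_{Tj}}e\ge\frac1V\min_{a\in K}W_{ja}.$$
The claim follows from $W_{iT}\beta\ge(\min_{a\in K}W_{ia})\,\mathbf 1^\top\beta$. ∎

### B. Proof of Theorem 1

Assumption 2 implies $t\ge28D$ and $\ell\le1/(52Dm)$. Put $h=\Omega\mathbf 1$. By Assumption 1 and (5), we have $1/D\le h_i\le1$ and $\|\Omega\|_\infty\le2D$.

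*The model.* Write $\Sigma=\Psi+gg^\top$, where
$$\Psi=\operatorname{diag}\big(\Gamma/2,\ (1-\ell^2)I\big),\qquad g=\big(\mathbf 1/\sqrt2,\ \ell\mathbf 1\big).$$
The vector $u=\Psi^{-1}g=\big(\sqrt2h,\ \ell(1-\ell^2)^{-1}\mathbf 1\big)$ has entries in $[0,\sqrt2]$, and $g^\top u\ge\mathbf 1^\top h\ge m/D$. The formula
$$\Theta=\Psi^{-1}-\frac{uu^\top}{1+g^\top u}$$
now gives $\Theta\in\mathcal M^p$, the bound (4), and $\|\Theta\|_2\le\|\Psi^{-1}\|_2\le4D$.

*Part (a).* Write $X=X^\star$ and $W=W^\star$. For distinct $a,a'\in K$, we have $C_{aa'}\le2\ell^2-\lambda<0\le W_{aa'}$. By (2), $X_{KK}$ is diagonal, so (6) applies with $\beta_a\ge0$.

For $i\in B$ and $a\in K$, the entry $C_{ia}$ lies in $[x,\bar x]$, where
$$x=\ell/\sqrt2-\lambda-\ell^2\ge0.4\,\ell,\qquad \bar x=x+2\ell^2\le(1+5\ell)x.$$
Let $V$ be the average entry of $W_{KK}$, and put $w=x^2/V$. Lemma 1 gives $W_{ij}\ge w$ for all $i,j\in B$.

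We claim that $w\ge1-\delta$. This is clear if $w\ge d:=1-\ell^2$, so assume that $w<d$. Put $w'=w+(d-w)/m\le1$. Since $W_{ii}\ge d$ and $\beta_a\ge0$,
$$q_a\ge w\|\beta_a\|_1^2+(d-w)\|\beta_a\|_2^2\ge w'\|\beta_a\|_1^2.$$
By (2), $W_{ia}=C_{ia}$ wherever $\beta_a$ is nonzero. Hence
$$q_a=\beta_a^\top W_{Ba}\le\bar x\|\beta_a\|_1.$$
The two bounds imply $q_a\le\bar x^2/w'$, and therefore
$$V\le\frac{\bar x^2}{w'}+\frac{1+\ell^2}k.$$
Dividing by $x^2$ and using $kx^2\ge0.16\,tm$, we obtain
$$\frac1w\le\frac{(1+5\ell)^2}{w'}+\frac7{tm}.$$
Multiplication by $ww'\le1$ gives
$$\frac{d-w}m=w'-w\le12\ell+\frac7{tm}.$$
Thus $w\ge1-\ell^2-12m\ell-7/t\ge1-\delta$, as claimed.

For distinct $i,j\in B$, comparison of conditional variances gives $1/D\le1/\Omega_{ii}\le1-\Gamma_{ij}^2$. Hence $\Gamma_{ij}\le1-1/(2D)$, and
$$C_{ij}\le\frac{1+\Gamma_{ij}}2+\ell^2-\lambda<1-\frac1{4D}\le W_{ij}.$$
By (2), $X_{ij}=0$. Finally, $1/X_{ii}$ is the fitted conditional variance of $y_i$ given all other variables, so
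$$1/X_{ii}\le W_{ii}+W_{jj}-2W_{ij}\le2\ell^2+2\delta\le3\delta.$$

*Part (b).* Now let $X$ minimize $f$ over positive definite matrices with $X_{KK}$ diagonal, and let $W=X^{-1}$. Condition (1) holds at every entry except possibly the off-diagonal entries within $K$. At the entries where it holds, $W$ differs from $\Sigma$ by at most $2\lambda$. We show that it holds within $K$ as well.

Put $P=\Sigma_{BB}^{-1}$, $Q=W_{BB}^{-1}$, and $E=W_{BB}-\Sigma_{BB}$. Since $\Sigma_{BB}=(\Gamma+J)/2$,
$$P=2\Omega-\frac{2hh^\top}{1+\mathbf 1^\top h},\qquad P\mathbf 1=\frac{2h}{1+\mathbf 1^\top h}.$$
Consequently,
$$\|P\|_\infty\le6D,\qquad\|P-2\Omega\|_{\max}\le\frac{2D}m,\qquad\|P\mathbf 1\|_{\max}\le\frac{2D}m,\qquad\mathbf 1^\top P\mathbf 1\le2.$$
Moreover, $\|PE\|_\infty\le12Dm\lambda\le12D\ell\le1/10$. The identities $Q=(I+PE)^{-1}P$ and $Q-P=-QEP$ then give
$$Q\preceq\tfrac{10}9P,\qquad\|Q\|_\infty\le7D,\qquad\|Q\mathbf 1\|_{\max}\le\frac{3D}m,\qquad\|Q-P\|_{\max}\le84D^2\lambda.$$

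Write $W_{Ba}=(\ell/\sqrt2)\mathbf 1+r_a$, where $\|r_a\|_{\max}\le2\lambda\le2\ell/m$. By (6), $\beta_a=QW_{Ba}$ and $q_a=W_{aB}QW_{Ba}$. Therefore
$$\|\beta_a\|_{\max}\le\frac{17D\ell}m,\qquad\sqrt{q_a}\le\sqrt{\tfrac{10}9}\,\ell+2\ell\sqrt{\frac{7D}m}\le\sqrt2\,\ell,$$
where the last step uses $m\ge300D$. It follows that
$$|W_{aa'}-S_{aa'}|\le2\ell^2+2\ell^2\le\lambda$$
for distinct $a,a'\in K$. Thus (1) holds everywhere, and $X=X^{\rm gl}$.

It remains to compare $X$ with $\Psi^{-1}$. By (6), $X_{aa}^{-1}\in[1-3\ell^2,1+\ell^2]$. Hence $X_{aa}\le2$, and
$$|X_{aa}-(1-\ell^2)^{-1}|\le3\ell^2,\qquad\|X_{Ba}\|_{\max}\le\frac{34D\ell}m,$$
$$\|X_{BB}-2\Omega\|_{\max}\le\frac{2D}m+84D^2\lambda+2k\Big(\frac{17D\ell}m\Big)^2\le\frac{D^2(86+578t)}m.$$
Adding (4) and using $t\ge28$ proves (b). ∎

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\tilde\Sigma=\Sigma+\lambda I$. Its inverse is
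$$\tilde\Theta=\lambda^{-1}\big(I-(I+\lambda\Theta)^{-1}\big),$$
which belongs to $\mathcal M^p$ and satisfies $\tilde\Theta\preceq\Theta$. By (5), $\mathbf 1^\top\tilde\Theta\mathbf 1\le p$. Since $C-\tilde\Sigma=S-\Sigma-\lambda J$, we get
$$\|\tilde\Theta^{1/2}(C-\tilde\Sigma)\tilde\Theta^{1/2}\|_{\mathrm F}\le\eta.$$

Optimality of $X^\star$ gives $\operatorname{tr}[(C-W^\star)(\tilde\Theta-X^\star)]\ge0$. Equivalently,
$$\operatorname{tr}\big[(\tilde\Sigma-W^\star)(X^\star-\tilde\Theta)\big]\le\operatorname{tr}\big[(C-\tilde\Sigma)(\tilde\Theta-X^\star)\big].$$
Let $Y=\tilde\Sigma^{1/2}X^\star\tilde\Sigma^{1/2}$ have eigenvalues $\sigma_i$, and put $s=\|Y-I\|_{\mathrm F}$. The left side equals $\sum_i(\sigma_i-1)^2/\sigma_i\ge s^2/(1+s)$, and the right side is at most $\eta s$. Thus $s\le4\eta/3\le1/3$ and $\|Y^{-1}-I\|_2\le2\eta$.

It follows that
$$\|W^\star-\Sigma\|_{\max}\le\lambda+2\eta(1+\lambda)\le4\eta.$$
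The second bound follows from $\|X^\star-\tilde\Theta\|_2\le s\|\Theta\|_2$ and $\Theta-\tilde\Theta=\lambda\Theta\tilde\Theta$. ∎

*Proof of Corollary 1.* For Gaussian samples,
$$\mathbb E\|\Theta^{1/2}(S-\Sigma)\Theta^{1/2}\|_{\mathrm F}^2=\frac{p(p+1)}n.$$
Part (i) follows from Theorem 2 and Markov's inequality.

For part (ii), the identity $4y_iy_j=(y_i+y_j)^2-(y_i-y_j)^2$ bounds $|S_{ij}-\Sigma_{ij}|$ by a convex combination of two variables of the form $|\chi_n^2/n-1|$. By [18, Lemma 1], each exceeds $2\sqrt{v/n}+2v/n$ with probability at most $2e^{-v}$. Taking $v=3\log p\le n$ and a union bound gives
$$\|S-\Sigma\|_{\max}\le7\sqrt{\log p/n}\le\lambda/4$$
with probability at least $1-4/p$.

Here $\lambda\to0$ and $\lambda p\to\infty$. Set $\ell^2=\lambda/4$, and let $m\to\infty$ so slowly that $m\ell\to0$ and $m^{3/2}=o(\lambda p)$. Take $k=\lceil m^{3/2}/\ell^2\rceil$ and $\Gamma_{ij}=2^{-|i-j|}$. Then $t\sim\sqrt m$, $\delta\to0$, and eventually $m+k\le p$ and Assumption 2 holds.

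Complete model (3) with independent standard normal variables. On the event above, (1) and (2) show that both estimators leave the added variables isolated, with diagonal entries $1/S_{ii}\to1$ uniformly. Theorem 1 applies to the remaining block. By (4), the path entries of $\Theta$ tend to $-4/3$ and all other off-diagonal entries tend to zero. This proves (ii). ∎

### D. Proof of Theorem 3

Assume that $\lambda\le1/10$ and $c_1\le1/5$. Put
$$\epsilon=c_1\lambda,\qquad\mu=\lambda-\epsilon,\qquad\rho=1-\lambda/30.$$
All constants in $O(\cdot)$ below are absolute.

*The tree.* Let $N$ be the smallest even integer with $\rho^{N-1}\le\delta$, so that $N\le3+30\lambda^{-1}\log(1/\delta)$. Join hubs $1,\ldots,N$ in a path with edge correlation $\rho$. Attach a set $K_s$ of $k\ge2$ leaves to hub $s$, with edge correlation $2/3$ for odd $s$ and $9/10$ for even $s$.

Let $\Sigma_{ij}$ be the product of the edge correlations along the path from $i$ to $j$. This is an attractive model with unit variances whose graph is the tree. We have $\Sigma_{1N}\le\delta$, and (1) gives $W^{\rm gl}_{1N}\le\delta+2\lambda$.

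*Step 1: a comparison matrix.* Define positive numbers by
$$\gamma^2=1-\mu/2,\qquad g_{\rm e}^2=0.81-\mu,\qquad g_{\rm o}g_{\rm e}=0.6\rho-\mu.$$
Then $g_{\rm o}\le g_{\rm e}$. Also $g_{\rm o}^2\ge4/9-\mu$, because $\mu\ge4\lambda/5$ and
$$(0.6\rho-\mu)^2\ge(0.6-\mu)^2-0.024\lambda=\big(\tfrac49-\mu\big)(0.81-\mu)+\big(\tfrac7{30}\big)^2\mu-0.024\lambda.$$
Write $g_s=g_{\rm o}$ for odd $s$ and $g_s=g_{\rm e}$ for even $s$. Let $v$ be the vector equal to $\gamma$ at the hubs and to $g_s$ on $K_s$.

We claim that $v_iv_j\ge\Sigma_{ij}-\mu\ge C_{ij}$ for $i\ne j$. For two hubs or two leaves, this follows from the definitions and the bound on $g_{\rm o}^2$. For a hub and a leaf with edge correlation $l\in\{2/3,9/10\}$, it follows from
$$(1-\mu/2)(l^2-\mu)-(l-\mu)^2=\mu\,(2l-1-l^2/2-\mu/2)\ge0.$$

Let $W'=vv^\top+\operatorname{diag}(S_{ii}-v_i^2)$. The added diagonal entries are at least $\lambda/5$ at the hubs, and at least $1-\epsilon-g_s^2\ge0.19$ on $K_s$. Thus $W'\succ0$, $W'\ge C$, and $W'$ has the same diagonal as $C$. By (2),
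$$\log\det(X^\star W')\le\operatorname{tr}(X^\star W')-p\le\operatorname{tr}(X^\star C)-p=0.$$
Consequently,
$$\log\det W^\star\ge\log\det W'\ge N\log(\lambda/5)+k\sum_s\log(1-\epsilon-g_s^2). \tag{7}$$

*Step 2: the leaf averages have small variance.* Let $V_s$ be the average entry of $W^\star_{K_sK_s}$. In an orthonormal basis beginning with $\mathbf 1/\sqrt k$, this block has first diagonal entry $kV_s$. Its other diagonal entries sum to at most $k(1+\epsilon-V_s)$. Hadamard's inequality and the arithmetic-geometric mean inequality give
$$\det W^\star_{K_sK_s}\le e\,kV_s\,(1+\epsilon-V_s)^{k-1}.$$
By Fischer's inequality,
$$\log\det W^\star\le N\log(4ek)+(k-1)\sum_s\log(1+\epsilon-V_s). \tag{8}$$

Put $\phi(V)=-\log(1+\epsilon-V)$ and $R=N\epsilon+Nk^{-1}\log(k/\lambda)$. Comparing (7) and (8), and using $1-\epsilon-g_s^2\ge0.19$, yields
$$\sum_s\big[\phi(V_s)-\phi(g_s^2)\big]\le O(R).$$
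The function $u\mapsto\phi(e^u)$ is convex. Hence
$$\sum_s\kappa_s\log\frac{V_s}{g_s^2}\le O(R),\qquad\text{where }\kappa_s=\frac{g_s^2}{1+\epsilon-g_s^2}.$$
The odd and even coefficients satisfy $1/3\le\kappa_{\rm o}\le\kappa_{\rm e}\le5$. For even $s$, (2) gives $V_s\ge g_{\rm e}^2-2\epsilon$, so $\log(V_s/g_s^2)\ge-O(\epsilon)$. Replacing $\kappa_{\rm e}$ by $\kappa_{\rm o}$ therefore increases the sum by at most $O(N\epsilon)$. Since $N$ is even, we conclude that
$$\prod_sV_s\le e^{O(R)}\prod_sg_s^2=e^{O(R)}(0.6\rho-\mu)^N. \tag{9}$$

*Step 3: propagation along the path.* By (2), every entry of $W^\star$ between $K_s$ and $K_{s+1}$ is at least $b=0.6\rho-\mu-2\epsilon$. Put $m_s=\min_{a\in K_s}W^\star_{1a}$. Then $m_1\ge2/3-2\lambda$, and Lemma 1 gives
$$m_{s+1}\ge\frac{m_sb}{V_s}\quad(s<N),\qquad W^\star_{1N}\ge\frac{m_N(0.9-2\lambda)}{V_N}.$$
Combining these bounds with (9),
$$W^\star_{1N}\ge\frac{(2/3-2\lambda)(0.9-2\lambda)}{0.6\rho-\mu}\Big(\frac b{b+2\epsilon}\Big)^{N-1}e^{-O(R)}\ge1-O(\lambda+R).$$

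Finally, take $k=\lceil c_3\lambda^{-1}\log(1/\lambda)\rceil$. Since $N\lambda\le1+30\log(1/\delta)$, choosing $c_3$ large and $c_1$ small in terms of $\delta$ makes the last expression at least $1-\delta$. The tree has $N(k+1)\le c_2\lambda^{-2}\log(1/\lambda)$ nodes. ∎

## References

[1] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "A fast algorithm for graph learning under attractive Gaussian Markov random fields," in *Asilomar Conference on Signals, Systems, and Computers*, 2021.

[2] M. Slawski and M. Hein, "Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields," *Linear Algebra and its Applications*, vol. 473, pp. 145–179, 2015.

[3] S. Lauritzen, C. Uhler, and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," *The Annals of Statistics*, vol. 47, no. 4, pp. 1835–1863, 2019.

[4] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

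[5] R. Agrawal, U. Roy, and C. Uhler, "Covariance matrix estimation under total positivity for portfolio selection," *Journal of Financial Econometrics*, 2020.

[6] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE Journal of Selected Topics in Signal Processing*, vol. 11, no. 6, pp. 825–841, 2017.

[7] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, no. 3, pp. 432–441, 2008.

[8] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *Journal of Machine Learning Research*, vol. 9, pp. 485–516, 2008.

[9] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electronic Journal of Statistics*, vol. 5, pp. 935–980, 2011.

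[10] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Adaptive estimation of graphical models under total positivity," in *International Conference on Machine Learning*, 2023.

[11] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Does the $\ell_1$-norm learn a sparse graph under Laplacian constrained graphical models?" arXiv:2006.14925, 2020.

[12] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Advances in Neural Information Processing Systems*, 2020.

[13] S. Lauritzen and P. Zwiernik, "Locally associated graphical models and mixed convex exponential families," *The Annals of Statistics*, vol. 50, 2022.

[14] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electronic Journal of Statistics*, vol. 2, pp. 494–515, 2008.

[15] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *The Annals of Statistics*, vol. 40, no. 4, pp. 1935–1967, 2012.

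[16] C. R. Johnson and R. L. Smith, "Path product matrices," *Linear and Multilinear Algebra*, vol. 46, pp. 177–191, 1999.

[17] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, vol. 28, no. 5, pp. 1302–1338, 2000.
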